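# A short trace-class proof for the Polya-Gamma Gibbs sampler with a flat prior and a proper posterior

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Román (2017) proved that the Markov operator of the Polya-Gamma Gibbs sampler is trace-class for one-way logistic analysis of variance with a flat prior, provided the posterior is proper. We give a short proof based on a rescaling identity for the transition density. Under the same prior, the proof covers every logistic regression model whose posterior is proper, which answers a question of Choi and Román.

**AMS subject classifications:** Primary 60J22; secondary 62F15.

**Keywords and phrases:** Data augmentation algorithm, flat prior, logistic regression, Markov operator, Polya-Gamma distribution, trace-class operator.

**Contents:** 1. Introduction; 2. Polson, Scott and Windle's algorithm; 3. Main result; 4. Discussion; Appendix A; References.

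## 1. Introduction

Let $y=(y_1,\dots,y_N)^T$ be a vector of independent binary responses, and suppose that the $i$th response has log-odds $x_i^T\beta$, where $x_i\in\mathbb R^p$ is known and $\beta\in\mathbb R^p$ is unknown. The likelihood is

$$
L(\beta)=\prod_{i=1}^N\frac{e^{y_ix_i^T\beta}}{1+e^{x_i^T\beta}} . \tag{1}
$$

When every $x_i$ is a standard basis vector, this is the one-way logistic analysis of variance (ANOVA) model. We put a flat prior on $\beta$ and assume that the posterior is proper, meaning that $c(y)=\int_{\mathbb R^p}L(\beta)\,d\beta$ is finite. The posterior density $\pi(\beta\mid y)=L(\beta)/c(y)$ can be explored with the data augmentation (DA) algorithm of Polson, Scott and Windle (2013), whom we abbreviate as PS&W.

Choi and Román (2017) proved that, in the one-way model, the Markov operator of this algorithm is trace-class. They asked whether the same holds for a general design. The property is useful because it yields geometric ergodicity, and with it central limit theorems for ergodic averages (Roberts and Rosenthal, 1997). It also underlies Monte Carlo methods for estimating the spectral gap (Qin, Hobert and Khare, 2019).

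In this article, we give a shorter proof of Choi and Román's theorem, which applies to every design for which the flat-prior posterior is proper. It rests on two facts about the transition density $k$. First, $k$ is bounded. Second, when $r^2+s^2=2$, the ratio $k(\beta\mid\beta)/k(r\beta\mid s\beta)$ is an elementary function of $\beta$. For suitable $r$ and $s$ this ratio decays exponentially, so the trace is finite.

The closest earlier work is that of Choi and Román, and theirs is the only previous proof of the one-way theorem that we know of. For a general design with a flat prior and a proper posterior, Wang and Roy (2018) used a drift condition to prove the weaker property of geometric ergodicity. Under a proper normal prior, the chain is uniformly ergodic (Choi and Hobert, 2013) and its operator is trace-class (Chakraborty and Khare, 2019; Davis and Hobert, 2021). Davis and Hobert adapt Choi and Román's calculation and use the prior to bound the conditional covariance of $\beta$, a step that is unavailable under a flat prior. To our knowledge, the trace-class property for a general design with a flat prior is new.

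Section 2 describes the algorithm. Section 3 states and proves the theorem, and Section 4 compares the proof with the original one. The Appendix supplies short proofs of two standard facts.

## 2. Polson, Scott and Windle's algorithm

We first record what is needed from propriety. Let $X$ be the $N\times p$ matrix with rows $x_i^T$, and put

$$
\ell(\beta)=\sum_{i=1}^N\Big(y_i-\frac12\Big)x_i^T\beta,\qquad
h(\beta)=\prod_{i=1}^N\cosh\Big(\frac{x_i^T\beta}{2}\Big),\qquad
\|\beta\|_X=\frac12\sum_{i=1}^N|x_i^T\beta| .
$$

Then $L(\beta)=2^{-N}e^{\ell(\beta)}/h(\beta)$. Since $e^{|t|}/2\le\cosh t\le e^{|t|}$, we have

$$
2^{-N}e^{\|\beta\|_X}\le h(\beta)\le e^{\|\beta\|_X}. \tag{2}
$$

The next result is a form of the familiar fact that a proper posterior rules out separation of the data (see Albert and Anderson, 1984, for separation, and Chen and Shao, 2000, for propriety). It is immediate in the one-way model, as we explain in Section 3. The general case is proved in the Appendix.

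**Proposition 1.** *If $c(y)<\infty$, then $X$ has full column rank, so that $\|\cdot\|_X$ is a norm, and there is a $\rho\in[0,1)$ such that*

$$
\ell(\beta)\le\rho\,\|\beta\|_X\qquad\text{for all }\beta\in\mathbb R^p. \tag{3}
$$

We turn to the algorithm. Let $g$ be the $\mathrm{PG}(1,0)$ density on $\mathbb R_+=(0,\infty)$, which is characterized by its Laplace transform (PS&W):

$$
\int_0^\infty e^{-c^2x/2}g(x)\,dx=\frac1{\cosh(c/2)},\qquad c\ge0. \tag{4}
$$

The Polya-Gamma distribution $\mathrm{PG}(1,c)$ has density $\cosh(c/2)e^{-c^2x/2}g(x)$. We use nothing about $g$ beyond (4). For $w\in\mathbb R_+^N$, let $\Omega(w)=\operatorname{diag}(w_1,\dots,w_N)$ and

$$
\Sigma(w)=\big(X^T\Omega(w)X\big)^{-1},\qquad \mu(w)=\Sigma(w)X^T\big(y-\tfrac12 1_N\big),
$$

where $1_N$ is a vector of ones.

---

**One iteration of PS&W's algorithm, started at $\beta'$:**

1. Generate independent $W_i\sim\mathrm{PG}(1,|x_i^T\beta'|)$, $i=1,\dots,N$.
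2. Given $W=w$, generate the next state from $\mathrm N_p(\mu(w),\Sigma(w))$.

---

Choi and Román write these steps in terms of the matrix $Z$ with rows $(1-2y_i)x_i^T$. The algorithm is the same, because $Z^T\Omega Z=X^T\Omega X$ and $-\frac12Z^T1_N=X^T(y-\frac121_N)$.

With $q_w(\beta)=\frac12\sum_i w_i(x_i^T\beta)^2$, the densities used in the two steps are

$$
\pi(w\mid\beta,y)=h(\beta)\,e^{-q_w(\beta)}\prod_{i=1}^Ng(w_i),\qquad
\pi(\beta\mid w,y)=a(w)\,e^{\ell(\beta)-q_w(\beta)}, \tag{5}
$$

where $a(w)$ is a normalizing constant. These are the two conditionals of the joint density $\pi(\beta\mid y)\pi(w\mid\beta,y)$, which is proportional to $e^{\ell(\beta)-q_w(\beta)}\prod_i g(w_i)$. The chain therefore leaves $\pi(\beta\mid y)$ invariant, and its transition density is

$$
k(\beta\mid\beta')=\int_{\mathbb R_+^N}\pi(\beta\mid w,y)\,\pi(w\mid\beta',y)\,dw. \tag{6}
$$

## 3. Main result

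Consider first the one-way model, with $n_j\ge1$ observations and a proportion $\hat p_j$ of successes in group $j$. The likelihood factors over the groups. If $\hat p_j$ is $0$ or $1$, then the $j$th factor tends to $1$ in one tail, so propriety forces $0<\hat p_j<1$ for every $j$. Moreover,

$$
\ell(\beta)=\frac12\sum_{j=1}^pn_j(2\hat p_j-1)\beta_j,\qquad \|\beta\|_X=\frac12\sum_{j=1}^pn_j|\beta_j| .
$$

Thus Proposition 1 holds with $\rho=\max_j|2\hat p_j-1|$. We need no other feature of the one-way model, so from now on $X$ is arbitrary.

Let $L_0^2$ be the Hilbert space of real functions of $\beta$ with posterior mean zero and finite posterior variance. The Markov operator $K$ acts on $L^2_0$ by

$$
(Kf)(\beta')=\int_{\mathbb R^p}f(\beta)\,k(\beta\mid\beta')\,d\beta .
$$

Like every DA operator, $K$ is self-adjoint and positive (Liu, Wong and Kong, 1994). Such an operator is *trace-class* if it is compact and its eigenvalues are summable. As in Choi and Román (2017), we use the standard criterion that a DA operator is trace-class whenever

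$$
\int_{\mathbb R^p}k(\beta\mid\beta)\,d\beta<\infty. \tag{7}
$$

See Khare and Hobert (2011), Qin, Hobert and Khare (2019, Theorem 2), or the Appendix.

**Theorem 1.** *Consider the logistic regression model (1) with a flat prior and any design matrix $X$. If the posterior is proper, then $K$ is trace-class.*

Choi and Román's theorem is the case $X=\bigoplus_{j=1}^p1_{n_j}$. The proof uses one lemma.

**Lemma 1.** *If $X$ has full column rank, then for all $\beta,\beta'\in\mathbb R^p$,*

$$
k(\beta\mid\beta')\le M:=(8\pi)^{-p/2}\det(X^TX)^{1/2}.
$$

*Proof.* Differentiating (4) shows that, for $c>0$, the mean of $\mathrm{PG}(1,c)$ is $\tanh(c/2)/(2c)\le1/4$. Letting $c\downarrow0$ gives the value $1/4$ at $c=0$. Let $W$ be as in step 1 of the algorithm, and let $X_S$ consist of the rows of $X$ indexed by $S$. By the Cauchy–Binet formula and the independence of the $W_i$,

$$
E\det\big(X^T\Omega(W)X\big)=\sum_{|S|=p}(\det X_S)^2\prod_{i\in S}EW_i\le4^{-p}\det(X^TX).
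$$

A normal density is largest at its mean, so (6) and Jensen's inequality give

$$
k(\beta\mid\beta')\le(2\pi)^{-p/2}\,E\Big[\det\big(X^T\Omega(W)X\big)^{1/2}\Big]\le M. \qquad\square
$$

**Remark 1.** In the one-way model, the determinant is just the product of the $p$ group totals of the $W_i$, and Cauchy–Binet is not needed. The ingredients of the lemma are known. The formula for the mean is in PS&W, and the bound $1/4$ is in Wang and Roy (2018, Lemma 1). Davis and Hobert (2021, Appendix B) use a similar determinant bound for another purpose.

*Proof of Theorem 1.* Since $q_w$ is a quadratic form, (5) and (6) give, for all $r,s\ge0$,

$$
k(r\beta\mid s\beta)=e^{r\ell(\beta)}\,h(s\beta)\int_{\mathbb R_+^N}a(w)\,e^{-(r^2+s^2)q_w(\beta)}\prod_{i=1}^Ng(w_i)\,dw .
$$

The integral depends on $(r,s)$ only through $r^2+s^2$. Comparing with $r=s=1$, we obtain

$$
k(\beta\mid\beta)=e^{(1-r)\ell(\beta)}\,\frac{h(\beta)}{h(s\beta)}\,k(r\beta\mid s\beta)
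\qquad\text{whenever } r^2+s^2=2. \tag{8}
$$

Take $\rho$ from Proposition 1, and choose $s=\sqrt{2/(1+\rho^2)}$ and $r=\rho s$. Then $r^2+s^2=2$ and $0\le r<1$. Bounding the three factors in (8) by (3), (2) and Lemma 1, respectively, yields

$$
k(\beta\mid\beta)\le 2^NM\exp\Big\{\big[(1-r)\rho+1-s\big]\,\|\beta\|_X\Big\}=2^NM\,e^{-\delta\|\beta\|_X}, \tag{9}
$$

where

$$
\delta=\rho r+s-(1+\rho)=\sqrt{(1+\rho)^2+(1-\rho)^2}-(1+\rho)>0 .
$$

Because $\|\cdot\|_X$ is a norm on $\mathbb R^p$, the right side of (9) is integrable. This proves (7). $\square$

## 4. Discussion

Both the original proof and ours verify (7). Choi and Román integrate over $\beta$ first. They expand the product of hyperbolic cosines into $2^N$ terms, evaluate a Gaussian integral for each term, and bound the resulting quadratic forms in $(X^T\Omega X)^{-1}$ using the orthogonality of the design and the arithmetic-harmonic mean inequality. The bound involves factors that grow exponentially in $1/w_i$, so they finish with an estimate of $g$ near zero, derived from its alternating series (Devroye, 2009).

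Identity (8) removes all of these steps. The intractable integral over $w$ is the same on both sides, so a crude bound on $k$ suffices and the decay comes from explicit factors. The device is a form of exponential tilting, as in Chernoff's bound, and it exploits PS&W's construction of the Polya-Gamma family by tilting. No quadratic form in $(X^T\Omega X)^{-1}$ has to be estimated. That matrix is the obstacle Choi and Román identified for general designs, which explains why the general case needs nothing extra here beyond Proposition 1 and Cauchy–Binet.

The constants in (9) are explicit but crude: the bound carries a factor $2^N$, and $\delta\to0$ as $\rho\to1$. We do not claim a useful numerical bound on the spectral gap.

## Appendix A: Two standard facts

*Proof of Proposition 1.* Since $|y_i-\frac12|=\frac12$, the inequality $\ell(v)\le\|v\|_X$ holds term by term. Suppose that equality holds for some $v\ne0$. Then $(y_i-\frac12)x_i^Tv\ge0$ for every $i$, so every factor of (1) is nondecreasing in the direction $v$. Let $B$ be a ball small enough that the translates $B+jv$, $j=0,1,2,\dots$, are disjoint. The integral of $L$ over each translate is at least $\int_BL>0$, contradicting $c(y)<\infty$.

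Hence $\ell(v)<\|v\|_X$ for all $v\neq0$. In particular $Xv\ne0$, since otherwise both sides would vanish. Thus $X$ has full column rank and $\|\cdot\|_X$ is a norm. The linear function $\ell$ attains a maximum $\rho\in[0,1)$ on the compact unit sphere of this norm, and (3) follows by homogeneity. $\square$

*Proof that (7) implies that $K$ is trace-class.* Let $\pi(w\mid y)$ be the marginal density of $w$. Define $P:L^2(\pi(\beta\mid y))\to L^2(\pi(w\mid y))$ by $(Pf)(w)=\int f(\beta)\pi(\beta\mid w,y)\,d\beta$. With respect to the two marginals, $P$ has kernel

$$
u(\beta,w)=\frac{\pi(\beta\mid w,y)}{\pi(\beta\mid y)}=\frac{\pi(w\mid\beta,y)}{\pi(w\mid y)} .
$$

Its adjoint is therefore integration against $\pi(w\mid\beta,y)$, and $K$ is the restriction of $P^*P$ to $L_0^2$. By Tonelli's theorem, the squared Hilbert–Schmidt norm of $P$ is

$$
\|P\|_{\mathrm{HS}}^2=\iint u(\beta,w)^2\,\pi(\beta\mid y)\,\pi(w\mid y)\,dw\,d\beta=\int_{\mathbb R^p}k(\beta\mid\beta)\,d\beta .
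$$

If this is finite and $\{f_j\}$ is an orthonormal basis of $L_0^2$, then $\sum_j\langle Kf_j,f_j\rangle=\sum_j\|Pf_j\|^2\le\|P\|_{\mathrm{HS}}^2<\infty$. Hence the positive operator $K$ is trace-class. $\square$

## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, **71** 1–10.

Chakraborty, S. and Khare, K. (2019). Consistent estimation of the spectrum of trace class data augmentation algorithms. *Bernoulli*, **25**. arXiv:1711.00572.

Chen, M.-H. and Shao, Q.-M. (2000). Propriety of posterior distribution for dichotomous quantal response models. *Proceedings of the American Mathematical Society*, **129** 293–302.

Choi, H. M. and Hobert, J. P. (2013). The Polya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic. *Electronic Journal of Statistics*, **7** 2054–2064.

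Choi, H. M. and Román, J. C. (2017). Analysis of Polya-Gamma Gibbs sampler for Bayesian logistic analysis of variance. *Electronic Journal of Statistics*, **11** 326–337.

Davis, B. and Hobert, J. P. (2021). Approximating the spectral gap of the Pólya-Gamma Gibbs sampler. arXiv:2104.13419.

Devroye, L. (2009). On exact simulation algorithms for some distributions related to Jacobi theta functions. *Statistics and Probability Letters*, **79** 2251–2259.

Khare, K. and Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *The Annals of Statistics*, **39** 2585–2606.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to comparisons of estimators and augmentation schemes. *Biometrika*, **81** 27–40.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya-Gamma latent variables. *Journal of the American Statistical Association*, **108** 1339–1349.

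Qin, Q., Hobert, J. P. and Khare, K. (2019). Estimating the spectral gap of a trace-class Markov operator. *Electronic Journal of Statistics*, **13** 1790–1812.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability*, **2** 13–25.

Wang, X. and Roy, V. (2018). Geometric ergodicity of Pólya-Gamma Gibbs sampler for Bayesian logistic regression with a flat prior. *Electronic Journal of Statistics*, **12** 3295–3311.
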